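# Consistency of Sieved Hazard Regression Estimators without Covering Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Döhler's theorem that sieved maximum likelihood estimators of a continuous conditional log-hazard function are strongly consistent under right censoring. The log-likelihood is written exactly as an integral of products of indicator functions, and the theorem then follows by counting. The proof is self-contained. It needs no covering numbers, chaining, contraction principle or bounded differences inequality, and it covers all sieves and growth rates of the original theorem.

## 1 Introduction

The purpose of this paper is to prove the consistency theorem of Döhler [D, Theorem 8] by elementary means. We also obtain his $L^1$-consistency theorem and his uniform law of large numbers [D, Theorems 9 and 10].

The model consists of a survival time $T\ge 0$, a censoring time $C$ with values in $\mathcal T:=[0,1]$, and covariates $X$ with values in $\mathcal X:=[0,1]^k$. The data are iid copies $Z_1,Z_2,\dots$ of
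$$Z:=(\delta,Y,X),\qquad \delta:=1\{T\le C\},\qquad Y:=T\wedge C .$$
Given $X=x$, the time $T$ has density $f_0(t|x)$ and survival function $\overline{F_0}(t|x)$. The function to be estimated is the conditional log-hazard
$$\alpha_0(t,x):=\log\frac{f_0(t|x)}{\overline{F_0}(t|x)} .$$

Kooperberg, Stone and Truong [KST] obtained rates for spline estimators of a smooth $\alpha_0$. Döhler assumes only continuity and allows sieves generated by any Vapnik-Chervonenkis (VC) class with dense span. This line of work was continued in [DR1] and [DR2]. The difficulty lies in a uniform law of large numbers for the log-likelihood, which contains the exponential of a sum of a growing number of basis functions. In [D] the covering number theorem for VC-classes is carried through scalar multiples, sums, the exponential and the time integral. An entropy integral is then estimated and inserted into a chaining inequality from [P].

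The shortest alternative known to us is to adapt the analysis of boosting by Lugosi and Vayatis [LV]. One passes to expectations by the bounded differences inequality, symmetrizes, removes the exponential by the Ledoux-Talagrand contraction principle, and reduces from the convex hull to the basis functions. The Rademacher average of the VC-class must then still be bounded. An elementary way to do this is to integrate over level sets and apply Sauer's lemma at each level, as in Baraud [B]. Portier [Po] combines the same formula $f=\int_0^1 1\{s<f\}\,ds$ with symmetrization of exponential moments, and so obtains tail bounds for VC-classes without entropy or concentration arguments.

Our observation is that symmetrization and this last counting step already suffice for the whole likelihood. The exponential of a sum is a product, and each factor has the form
$$e^{cf}=1+\int_0^1 ce^{cs}\,1\{s<f\}\,ds .$$
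Here the coefficient $c$ occurs only in the weight, where it can be bounded. The function $f$ occurs only in the indicator, where it can be counted. The counting and symmetrization arguments are classical and go back to [VC]. The passage from the uniform law to consistency is the standard one, also used in [D]. We prove all of these steps in full.

The assumptions on the model are those of [D].

**Condition 1**
*Given $X$, the times $T$ and $C$ are independent.*

**Condition 2**
$\sup_{\mathcal T\times\mathcal X}|\alpha_0|<\infty$.

For bounded measurable $\alpha:\mathcal T\times\mathcal X\to\mathbb R$ put
$$g_\alpha(\delta,y,x):=\delta\,\alpha(y,x)-\int_0^y e^{\alpha(u,x)}\,du .$$
The log-likelihood and its expectation per observation are
$$L_n(\alpha):=\sum_{i=1}^n g_\alpha(Z_i),\qquad \Lambda(\alpha):=\mathbb E\,g_\alpha(Z).$$
Let $\overline{F_C}(t|x):=P(C\ge t\,|\,X=x)$, and let $Q$ be the measure $dQ:=\overline{F_C}\,dP^{(T,X)}$ on $\mathcal T\times\mathcal X$. Its mass is at most $1$. Since $T$ has a conditional density, using $C>t$ in place of $C\ge t$ gives the same $Q$. The following identity is known from [KST] and [D].

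**Lemma 1**
*Let $G(y):=e^y-1-y$. Under Conditions 1 and 2, every bounded measurable $\alpha$ satisfies*
$$\Lambda(\alpha_0)-\Lambda(\alpha)=\int G(\alpha-\alpha_0)\,dQ\ \ge\ 0 .$$

**Proof** By Condition 1 we have $\mathbb E[\delta\,\alpha(Y,X)]=\int\alpha\,dQ$ and
$$P(Y\ge u\,|\,X=x)=\overline{F_C}(u|x)\,\overline{F_0}(u|x)=\overline{F_C}(u|x)\,f_0(u|x)\,e^{-\alpha_0(u,x)} .$$
Fubini's theorem therefore gives $\Lambda(\alpha)=\int(\alpha-e^{\alpha-\alpha_0})\,dQ$. Subtract this from the same formula for $\alpha_0$, and note that $G\ge0$. □

## 2 Consistency of the Estimators

A family of sets *shatters* a finite set $S$ if every subset of $S$ is the intersection of $S$ with a member of the family. A class of measurable functions is a *VC-class* if, for some $d\in\mathbb N$, its subgraphs $\{(p,s):s<f(p)\}$ shatter no set of $d+1$ points.

**Condition 3**

a) *Every continuous function on $\mathcal T\times\mathcal X$ is a uniform limit of members of $\mathcal F$.*

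b) *$\mathcal F$ is the linear span of a VC-class $\mathcal F_0$ of functions $\mathcal T\times\mathcal X\to[0,1]$.*

From now on $d$ denotes such an integer for $\mathcal F_0$. The examples treated in [D] are neural networks with one hidden layer and radial basis function networks.

**Definition 4**
*For $\beta>0$ and $K\in\mathbb N$ let*
$$\mathcal F(\beta,K):=\Big\{\sum_{j=1}^K c_jf_j\ \Big|\ f_j\in\mathcal F_0,\ |c_j|\le\beta\Big\}.$$

As in [D], maximizers of the likelihood are taken to exist, and suprema over $\mathcal F(\beta,K)$ are taken to be measurable. Measurability is automatic, after completion, if $\mathcal F_0$ is countable or has a jointly Borel Euclidean parametrization, as both network classes do.

**Theorem 5 (Consistency in the $\Lambda$-error)**
*Let $\mathcal F$ satisfy Condition 3, and let $\beta_n\uparrow\infty$, $K_n\uparrow\infty$ satisfy*
$$K_n\exp(2\beta_nK_n)\log n=o(n).\tag{1}$$
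*Put $\mathcal F_n:=\mathcal F(\beta_n,K_n)$ and let $\hat\alpha_n$ maximize $L_n$ over $\mathcal F_n$. Then $\mathcal F_n\uparrow\mathcal F$, and whenever Conditions 1 and 2 hold and $\alpha_0$ is continuous on $\mathcal T\times\mathcal X$,*
$$|\Lambda(\hat\alpha_n)-\Lambda(\alpha_0)|\longrightarrow0\qquad\text{a.s.}$$

The condition $K_n\exp(3\beta_nK_n)=O(n^{1/4})$ of [D] implies (1). Both conditions hold for $\beta_n=K_n=\lceil(\log(n+1))^{1/3}\rceil$, so admissible sequences exist. Thus Theorem 5 contains Theorem 8 of [D].

**Theorem 6 (Consistency in the $L^1$-error)**
*In the situation of Theorem 5,*
$$\int_{\mathcal T\times\mathcal X}\overline{F_C}\cdot|\hat\alpha_n-\alpha_0|\,dP^{(T,X)}\longrightarrow0\qquad\text{a.s.}$$

**Proof** Let $\varepsilon>0$. Since $G$ is convex, $G(0)=0$ and $G(\varepsilon)\ge G(-\varepsilon)>0$, we have $G(y)\ge|y|\,G(-\varepsilon)/\varepsilon$ for $|y|\ge\varepsilon$. By Lemma 1,
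$$\int|\hat\alpha_n-\alpha_0|\,dQ\le\varepsilon+\frac{\varepsilon}{G(-\varepsilon)}\big(\Lambda(\alpha_0)-\Lambda(\hat\alpha_n)\big).$$
Apply Theorem 5 and let $\varepsilon\downarrow0$. □

### 2.1 Proof of Theorem 5

Coefficients may be zero, so $\mathcal F_n\uparrow\mathcal F$. Put
$$\Delta_n:=\sup_{\alpha\in\mathcal F_n}\Big|\frac1nL_n(\alpha)-\Lambda(\alpha)\Big| .$$
Given $\varepsilon>0$, choose $\alpha\in\mathcal F$ so close to $\alpha_0$ that $G(\alpha-\alpha_0)\le\varepsilon$ everywhere. For large $n$ we have $\alpha\in\mathcal F_n$, and hence $L_n(\hat\alpha_n)\ge L_n(\alpha)$. With Lemma 1 this gives
$$0\le\Lambda(\alpha_0)-\Lambda(\hat\alpha_n)\le\Lambda(\alpha_0)-\Lambda(\alpha)+2\Delta_n\le\varepsilon+2\Delta_n .$$
Theorem 7 below shows that $\Delta_n\to0$ a.s., and $\varepsilon$ was arbitrary. □

## 3 Uniform convergence of the log-likelihood

**Theorem 7 (Uniform law of large numbers)**
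*Under Condition 3 b) and (1), we have $\Delta_n\to0$ a.s. for every distribution of $(T,C,X)$.*

We first give the Vapnik-Chervonenkis argument in a form that applies to integrals of indicator functions. We then write $g_\alpha$ as such an integral.

### 3.1 Counting and symmetrization

**Lemma 2 (Sauer [S], Shelah [Sh], Vapnik and Chervonenkis [VC])**
*Fix $p_1,\dots,p_m\in\mathcal T\times\mathcal X$ and $s\in\mathbb R$. As $f$ ranges over $\mathcal F_0$, the vector $(1\{s<f(p_l)\})_{l\le m}$ takes at most $(m+1)^d$ values.*

**Proof** By the VC property, the set $V\subset\{0,1\}^m$ of these vectors shatters no $d+1$ coordinates, meaning that it does not realize all patterns on them. We show by induction on $m$ that any such set has $|V|\le(m+1)^d$. This is clear if $m=0$ or $d=0$. Otherwise let $V'$ be the projection of $V$ to the first $m-1$ coordinates, and let $V''\subset V'$ consist of the vectors with two extensions in $V$. Then $V'$ shatters no $d+1$ coordinates and $V''$ shatters no $d$ coordinates. Hence $|V|=|V'|+|V''|\le m^d+m^{d-1}\le(m+1)^d$. □

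**Lemma 3 (Integrals of indicators)**
*Let $\rho$ be a measure of total mass $B\in(0,\infty)$ on a space $\Theta$. Suppose that for all $\alpha$ in some class*
$$g_\alpha(z)=\int_\Theta w_\alpha(\theta)\,h_\alpha(\theta,z)\,\rho(d\theta),$$
*where $w_\alpha$ and $h_\alpha$ are measurable, $|w_\alpha|\le1$ and $h_\alpha\in\{0,1\}$. Suppose also that, for every fixed $\theta$ and $z_1,\dots,z_{2n}$, the vector $(h_\alpha(\theta,z_l))_{l\le2n}$ takes at most $N$ values as $\alpha$ varies. Then for $t>0$*
$$P\Big(\sup_\alpha\Big|\frac1nL_n(\alpha)-\Lambda(\alpha)\Big|\ge t\Big)\le2N\exp\Big(-\frac{nt^2}{2B^2}\Big).$$

**Proof** Let $Z_1',\dots,Z_n'$ be an independent copy of the sample, and let $\xi$ be uniform on $\{-1,1\}^n$ and independent of both samples. Put
$$S_\alpha:=\sum_{i=1}^n\xi_i\big(g_\alpha(Z_i)-g_\alpha(Z_i')\big),\qquad \gamma:=t/B .$$
Write $\Lambda(\alpha)=\mathbb E\,g_\alpha(Z_i')$ and apply Jensen's inequality. Exchanging $Z_i$ with $Z_i'$ preserves the joint law of the samples, so we obtain
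$$\mathbb E\sup_\alpha e^{\gamma|L_n(\alpha)-n\Lambda(\alpha)|/B}\le\mathbb E\sup_\alpha e^{\gamma|\sum_i(g_\alpha(Z_i)-g_\alpha(Z_i'))|/B}=\mathbb E\sup_\alpha e^{\gamma|S_\alpha|/B}.\tag{2}$$

Now fix both samples. For each $\theta$, the vectors
$$v_\alpha(\theta):=\big(h_\alpha(\theta,Z_i)-h_\alpha(\theta,Z_i')\big)_{i\le n}$$
form a set $V(\theta)\subset\{-1,0,1\}^n$ with at most $N$ elements. (As $\xi$ takes finitely many values, we may restrict $\alpha$ to a countable set without changing $\sup_\alpha|S_\alpha|$. Then $V(\theta)$ depends measurably on $\theta$.) We have $|S_\alpha|\le\int|\xi\cdot v_\alpha(\theta)|\,\rho(d\theta)$, so Jensen's inequality for the probability measure $\rho/B$ gives
$$\sup_\alpha e^{\gamma|S_\alpha|/B}\le\frac1B\int_\Theta\ \sum_{v\in V(\theta)}\big(e^{\gamma\,\xi\cdot v}+e^{-\gamma\,\xi\cdot v}\big)\,\rho(d\theta).$$
The mean over $\xi$ of each exponential on the right is $\prod_i\cosh(\gamma v_i)\le e^{n\gamma^2/2}$. Hence (2) is at most $2Ne^{n\gamma^2/2}$. By Markov's inequality the probability in question is at most $2Ne^{n\gamma^2/2-n\gamma t/B}$, which is the stated bound. □

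### 3.2 An exponential inequality for $L_n$

**Proposition 8**
*Under Condition 3 b), for all $\beta,t>0$ and $K,n\in\mathbb N$,*
$$P\Big(\sup_{\alpha\in\mathcal F(\beta,K)}\Big|\frac1nL_n(\alpha)-\Lambda(\alpha)\Big|\ge t\Big)\le2\,(2n+1)^{dK}\exp\Big(-\frac{nt^2}{2(\beta K+e^{\beta K})^2}\Big).$$

**Proof** Let $\mu(ds):=\beta e^{\beta s}\,ds$ on $I:=(-\infty,1]$. This measure has total mass $e^\beta$, and it gives mass $1$ to $(-\infty,0)$. For $|c|\le\beta$ define
$$r_c(s):=1\quad(s<0),\qquad r_c(s):=\frac{ce^{cs}}{\beta e^{\beta s}}\quad(0\le s\le1).$$
Then $|r_c|\le1$, and for $a\in[0,1]$
$$e^{ca}=1+\int_0^ace^{cs}\,ds=\int_I r_c(s)\,1\{s<a\}\,\mu(ds).\tag{3}$$

For each $\alpha\in\mathcal F(\beta,K)$ fix a representation $\alpha=\sum_{j=1}^Kc_jf_j$. In the first term of $g_\alpha$ use $f_j=\int_0^11\{s<f_j\}\,ds$. In the second apply (3) to each factor of $e^\alpha=\prod_je^{c_jf_j}$. This gives
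$$
\begin{aligned}
g_\alpha(\delta,y,x)={}&\sum_{j=1}^K\int_0^1\frac{c_j}{\beta}\,\Big[\delta\,1\{s<f_j(y,x)\}\Big]\,\beta\,ds\\
&-\int_0^1\!\int_{I^K}\Big(\prod_{j=1}^Kr_{c_j}(s_j)\Big)\Big[1\{u\le y\}\prod_{j=1}^K1\{s_j<f_j(u,x)\}\Big]\,\mu(ds_1)\cdots\mu(ds_K)\,du .
\end{aligned}
$$

This is the form required in Lemma 3. The space $\Theta$ is the disjoint union of the two domains of integration, so $\theta$ is either $(j,s)$ or $(u,s_1,\dots,s_K)$. The displayed measures have total mass $B=\beta K+e^{\beta K}$. The square brackets define $h_\alpha$. The weight $w_\alpha$ is $c_j/\beta$ on the first domain and $-\prod_jr_{c_j}(s_j)$ on the second.

Fix $\theta$ and $2n$ points $(\delta_l,y_l,x_l)$. Each bracket has at most $K$ factors that depend on $\alpha$. By Lemma 2, with $p_l=(y_l,x_l)$ or $p_l=(u,x_l)$, each such factor yields at most $(2n+1)^d$ vectors. So Lemma 3 applies with $N=(2n+1)^{dK}$. □

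The time $u$ and the levels $s_j$ stay fixed during the count. This matters, because the level sets of a VC-class at all levels together need not form a VC-class of sets. It also shows that less than Condition 3 b) is needed. Theorems 5, 6 and 7 remain true if, for each single $s$, the sets $\{f>s\}$ with $f\in\mathcal F_0$ shatter no $d+1$ points. These are the weak VC-major classes of [B].

Compared with the chaining bound [D, Proposition 15], Proposition 8 has explicit constants but loses a factor $\sqrt{\log n}$ in the typical deviation. This costs nothing for almost sure convergence, where both bounds lead to condition (1).

### 3.3 Proof of Theorem 7

Fix $t>0$. Since $\beta K+e^{\beta K}\le2e^{\beta K}$, Proposition 8 gives
$$P(\Delta_n\ge t)\le2\exp\Big(dK_n\log(2n+1)-\frac{t^2}{8}\,n\,e^{-2\beta_nK_n}\Big).$$
By (1) we have $n\,e^{-2\beta_nK_n}/(K_n\log n)\to\infty$, so the right side is at most $2n^{-2}$ for large $n$. The Borel-Cantelli lemma, applied for $t=1,\frac12,\frac13,\dots$, yields $\Delta_n\to0$ a.s. □

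## References

[B] Baraud, Y., (2016), *Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class*, Electronic Journal of Statistics, **10**; arXiv:1411.5571.

[D] Döhler, S., *Consistent Hazard Regression Estimation by Sieved Maximum Likelihood Estimators*, Institut für Mathematische Stochastik, Universität Freiburg.

[DR1] Döhler, S., Rüschendorf, L., (2002), *Adaptive estimation of hazard functions*, Probability and Mathematical Statistics, **22**.

[DR2] Döhler, S., Rüschendorf, L., (2003), *A consistency result in general censoring models*, Statistics, **37**.

[KST] Kooperberg, C., Stone, C.J., Truong, Y.K., (1995), *The $L_2$ rate of convergence for hazard regression*, Scandinavian Journal of Statistics, **22**, 143-157.

[LV] Lugosi, G., Vayatis, N., (2004), *On the Bayes-risk consistency of regularized boosting methods*, Annals of Statistics, **32**, 30-55.

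[P] Pollard, D., (1990), *Empirical Processes: Theory and Applications*, Institute of Mathematical Statistics.

[Po] Portier, F., (2026), *A uniform relative deviation inequality for VC-subgraph classes*, arXiv:2607.11719.

[S] Sauer, N., (1972), *On the density of families of sets*, Journal of Combinatorial Theory, Series A, **13**, 145-147.

[Sh] Shelah, S., (1972), *A combinatorial problem; stability and order for models and theories in infinitary languages*, Pacific Journal of Mathematics, **41**, 247-261.

[VC] Vapnik, V.N., Chervonenkis, A.Ya., (1971), *On the uniform convergence of relative frequencies of events to their probabilities*, Theory of Probability and its Applications, **16**, 264-280.
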